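# Optimal Approximation of Probabilistic Explanations via Compact Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *probabilistic explanation* justifies a prediction by a few features that determine it with high probability. We study the problem of extracting, from an abductive explanation with $n$ features, at most $k$ features of minimum error. Bounia and Koriche [2023] approximated this problem within factors that depend on the curvature $c$ of the unnormalized error function, and the best factor available from supermodular minimization is $1+(\kappa-1)/e$, where $\kappa=1/(1-c)$. In this paper, we show that bounded curvature makes the problem *exactly* solvable with $\mathcal O(n)$ evaluations of the error. More generally, for any classifier and any $\lambda\ge1$, we obtain the factor $\max\{1,\kappa/\lambda\}$ with $n+1+k\,2^{(1/2+o(1))\log^2\lambda}$ evaluations. We also prove matching lower bounds. The best factor attainable at polynomial cost is $\max\{1,\kappa\,2^{-\Theta(\sqrt{\log n})}\}$, unconditionally for deterministic oracle algorithms, and under the Exponential Time Hypothesis for decision trees. The constant $1/2$ is optimal for exact oracle algorithms and, under the Strong Exponential Time Hypothesis, for approximation algorithms on decision trees.

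## 1 INTRODUCTION

When a classifier takes part in a consequential decision, the people concerned may ask which features of the input led to the outcome. Formal approaches to eXplainable Artificial Intelligence (XAI) give answers that can be verified. For a Boolean classifier $h$ and an instance $\boldsymbol x$, the standard answer is an *abductive explanation*: a set $I$ of features whose values in $\boldsymbol x$ force the label $h(\boldsymbol x)$, and from which no feature can be dropped [Ignatiev et al., 2019, Darwiche and Hirth, 2020].

Such a set may be too long to read. *Probabilistic explanations* [Wäldchen et al., 2021] give up some certainty in exchange for brevity. The error of a set $S$ is the probability that the label changes when the features outside $S$ are redrawn uniformly at random. Given $I$ and a limit $k$, the task is to find a subset of $I$ with at most $k$ features and minimum error.

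Bounia and Koriche [2023] showed that this task is NP-hard for decision trees. They also observed that the number of mistakes made by $S$ is a supermodular function of $S$, and derived approximation guarantees from its curvature $c$. Writing $p=\frac{c}{1-c}$ and $\kappa=\frac1{1-c}$, their greedy descent has factor $\frac{e^p-1}{p}$, and their greedy ascent has stated factor $\kappa$ but may exceed the size limit. Running the algorithm of Sviridenko et al. [2017] for each size lowers the factor to $1+p/e$, up to an arbitrarily small loss. For general supermodular functions, no algorithm making polynomially many value queries does better. Bounia and Koriche asked what the optimal factor is for probabilistic explanations, and whether it can be approached efficiently.

All these methods treat each size separately. Our starting point is that the sizes constrain one another. Adding a feature halves the number of covered instances, so it lowers the error only if it removes more than half of the remaining mistakes. As a result, the scores of the features in an optimal explanation obey geometrically increasing lower bounds. Once features are sorted by score, an optimal explanation can deviate from an initial segment in only a few ways.

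This leads to a deterministic algorithm, *Compact Search*, with a parameter $\lambda\ge1$. It respects the size limit and achieves the factor $\max\{1,\kappa/\lambda\}$ for every Boolean classifier. With $n=|I|$, the consequences are as follows.

- With $n+1+12k$ evaluations, the factor is $\max\{1,(1+p)/3\}$. This is smaller than $1+p/e$ for every $c\in(0,1)$, and equal to $1$ for $c\le2/3$.
- With $\mathcal O(n)+k\,2^{(1/2+o(1))\log^2\kappa}$ evaluations, the solution is optimal.
- With polynomially many evaluations, the factor is $\max\{1,\kappa\,2^{-a\sqrt{\log n}}\}$, for any constant $a>0$.

We then show that the constant $1/2$ cannot be lowered and that $a$ cannot tend to infinity, in the models specified in the abstract. This answers both questions as far as the dependence on curvature is concerned.

Section 2 sets up the problem, and Section 3 establishes the structure of good explanations. The algorithm is analyzed in Section 4, and the lower bounds are proved in Section 5. Section 6 covers related work and remaining questions.

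## 2 PROBABILISTIC EXPLANATIONS

We first state the problem, and then describe mistakes by a weighted set system that serves for both the upper and the lower bounds.

### 2.1 NOTATION AND PROBLEM FORMULATION

We write $[d]=\{1,\dots,d\}$, and logarithms are in base 2. Fix a classifier $h:\{0,1\}^d\to\{0,1\}$ and an instance $\boldsymbol x\in\{0,1\}^d$. A *mistake* is an instance $\boldsymbol y$ with $h(\boldsymbol y)\ne h(\boldsymbol x)$. For $S\subseteq[d]$, let $\mu(S)$ be the number of mistakes that agree with $\boldsymbol x$ on $S$. The *error* of $S$ is

$$\epsilon(S)=2^{|S|-d}\mu(S).\tag{1}$$

The set $S$ is *$(1-\theta)$-probable* if $\epsilon(S)\le\theta$. It is *abductive* if it is inclusion-minimal among the sets of error zero.

**Problem 1** [Bounia and Koriche, 2023]. The input consists of $h$, $\boldsymbol x$, a set $I\subseteq[d]$ of size $n\ge1$, and an integer $k\le n$. Minimize $\epsilon(S)$ over the sets $S\subseteq I$ with $|S|\le k$.

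A feasible set is an *$\alpha$-approximation* if its error is at most $\alpha$ times the optimum. An *oracle algorithm* accesses $h$ only through *calls* that return $\mu(S)$ for a chosen $S\subseteq I$.

### 2.2 MISTAKE PATTERNS AND CURVATURE

The *pattern* of a mistake $\boldsymbol y$ is the set $\{i\in I:y_i\ne x_i\}$. Let $w(A)$ be the number of mistakes with pattern $A$. For all $S\subseteq I$,

$$\mu(S)=\sum_{A\subseteq I\setminus S}w(A).\tag{2}$$

In particular, $I$ is abductive if and only if $w(\varnothing)=0$ and $w(\{i\})>0$ for all $i\in I$. The *score* of a feature $i\in I$ is

$$v_i=\mu(\varnothing)-\mu(\{i\})=\sum_{A\ni i}w(A),$$

and we put $v(B)=\sum_{i\in B}v_i$. The *curvature* of $\mu$ over $2^I$ is

$$c=1-\min_{i\in I}\frac{\mu(I\setminus\{i\})-\mu(I)}{\mu(\varnothing)-\mu(\{i\})},\qquad\text{so that}\qquad \kappa=\frac1{1-c}=\max_{i\in I}\frac{v_i}{w(\{i\})}.\tag{3}$$

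We set $\kappa=\infty$ if some $w(\{i\})$ is zero. Thus $\kappa$ is finite when $I$ is abductive, and it can be computed with $2n+2$ calls. The upper bounds rest on two standard inequalities.

**Proposition 1.** For all $B\subseteq R\subseteq I$,

$$\mu(R\setminus B)\le\mu(R)+v(B).\tag{4}$$

If $\kappa$ is finite, then also

$$v(I\setminus R)\le\kappa\,\mu(R).\tag{5}$$

*Proof.* A pattern counted in $\mu(R\setminus B)$ but not in $\mu(R)$ contains some $i\in B$, and is therefore counted in $v_i$. This gives (4). By (3) and (2), $v(I\setminus R)\le\kappa\sum_{i\in I\setminus R}w(\{i\})\le\kappa\,\mu(R)$. □

For the lower bounds, we need to know that pattern counts can be prescribed freely.

**Proposition 2.** Let $w:2^I\to\mathbb Z_{\ge0}$ satisfy $w(\varnothing)=0$ and $w(\{i\})>0$ for all $i\in I$. Suppose that $w$ has $m$ nonzero values, whose sum is at most $2^q$, with $q\ge1$. In time polynomial in $m$, $n$ and $q$, one can build a decision tree over $d=n+q$ features whose pattern counts at $\boldsymbol x=\boldsymbol 0$ are given by $w$. The set $I$ is then abductive.

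*Proof.* Read the $q$ additional features as an integer $z\in\{0,\dots,2^q-1\}$. Starting from $0$, assign consecutive disjoint intervals $J_A$ of length $w(A)$ to the sets $A$. An instance whose features equal to $1$ in $I$ form the set $A$ is labeled $1$ if and only if $z\in J_A$. Since $J_\varnothing$ is empty, $h(\boldsymbol 0)=0$, and exactly $w(A)$ mistakes have pattern $A$.

The tree reads $z$ from the most significant bit, until the range of possible values lies inside one interval or outside all of them. At each depth, at most $m$ ranges straddle the end of an interval, so this part has $\mathcal O(mq)$ nodes. Inside $J_A$, a chain of $n$ tests checks that the pattern is $A$. Outside all intervals, the label is $0$. □

**Example 1.** Let $I=\{1,2,3\}$, with $w(\{1\})=w(\{3\})=3$, $w(\{2\})=w(\{1,2\})=2$, and no other patterns. The scores are $(5,4,3)$, and $\kappa=2$. The errors are as follows.

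| $S$ | $\varnothing$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|---|
| $2^d\epsilon(S)$ | 10 | 10 | 12 | 14 | 12 | 8 | 12 |

For $k=2$, the optimum is $\{1,3\}$, which skips one feature in the order of scores.

## 3 COMPACT EXPLANATIONS

In this section, we bound the number of features that a good explanation needs to skip. We define a small family of sets, and then show that any set can be truncated to a member of this family at a controlled cost.

### 3.1 COUNTING COMPACT SETS

Order $I$ by non-increasing score, breaking ties in a fixed way. Given $S\subseteq I$ of size $r$, list its elements as $i_1,\dots,i_r$ *from last to first*, so that $v_{i_1}\le\dots\le v_{i_r}$. The *gap* $g_s(S)$ is the number of features of $I\setminus S$ that precede $i_s$. For $\lambda\ge1$, we call $S$ *$\lambda$-compact* if

$$g_s(S)<\frac{\lambda s}{2^s-1}\quad\text{for all }s\in[r].\tag{6}$$

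The empty set is always $\lambda$-compact, and the $1$-compact sets are the initial segments of $I$. Define

$$K(\lambda)=\prod_{s\ge1}\left\lceil\frac{\lambda s}{2^s-1}\right\rceil .$$

For instance, $K(1)=1$, $K(2)=4$ and $K(3)=12$.

**Proposition 3.** For each $r\in[n]$, there are at most $K(\lambda)$ sets of size $r$ that are $\lambda$-compact, and they can be listed with $\mathcal O(r)$ operations per set. Moreover, with $\ell=\log\lambda$,

$$\log K(\lambda)\le\tfrac12\big(\ell+\log(\ell+2)+3\big)^2 .$$

Hence $K(\lambda)\le2^{(1/2+o(1))\log^2\lambda}$ as $\lambda\to\infty$.

*Proof.* The position of $i_s$ in $I$ is $g_s+r-s+1$. So the sets of size $r$ correspond bijectively to the integer sequences $n-r\ge g_1\ge\dots\ge g_r\ge0$. Condition (6) leaves at most $\lceil y_s\rceil$ values for $g_s$, where $y_s=\lambda s/(2^s-1)$. This gives the count. Every admissible partial sequence can be completed with zeros, so a depth-first enumeration meets no dead end.

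Next, $y_s\le s\,2^{\ell+1-s}$. If $s\ge2\ell+4$, then $s\le2^{s/2}$, and hence $\lceil y_s\rceil=1$. If $s<2\ell+4$, then

$$\lceil y_s\rceil\le\max\{1,2y_s\}\le\max\{1,2^{H-s}\},\qquad H=\ell+\log(\ell+2)+3.$$

Therefore $\log K(\lambda)\le\sum_{s\ge1}\max\{0,H-s\}\le H^2/2$. □

### 3.2 TRUNCATING EXPLANATIONS

A *prefix* of $R\subseteq I$ is a set obtained by deleting the last $t$ elements of $R$, for some $0\le t\le|R|$. The next result is the key step. It makes no assumption on the curvature.

**Proposition 4.** Let $R\subseteq I$, $\lambda\ge1$, and

$$M=\max\left\{\mu(R),\ \frac{v(I\setminus R)}{\lambda}\right\}.$$

Then $R$ has a $\lambda$-compact prefix $S$ with $\epsilon(S)\le2^{|R|-d}M$.

*Proof.* List $R$ from last to first as $i_1,\dots,i_r$, and put $R_t=R\setminus\{i_1,\dots,i_t\}$. Let $\tau$ be the largest $t\in\{0,\dots,r\}$ such that $\mu(R_t)\le2^tM$. It exists because $t=0$ qualifies. The prefix $S=R_\tau$ satisfies

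$$\epsilon(S)=2^{r-\tau-d}\mu(R_\tau)\le2^{r-d}M.$$

It remains to check (6). Fix $s\in[r-\tau]$ and let $t=\tau+s$, so that $i_t$ is the $s$th last element of $S$. By the maximality of $\tau$, inequality (4), and the ordering of scores,

$$2^tM<\mu(R_t)\le\mu(R)+\sum_{j=1}^tv_{i_j}\le M+t\,v_{i_t}.$$

It follows that $v_{i_t}>0$ and $M<t\,v_{i_t}/(2^t-1)$.

The deleted features $i_1,\dots,i_\tau$ all come after $i_t$. So the $g_s(S)$ features of $I\setminus S$ that precede $i_t$ belong to $I\setminus R$, and each has score at least $v_{i_t}$. Consequently,

$$g_s(S)\,v_{i_t}\le v(I\setminus R)\le\lambda M<\frac{\lambda t}{2^t-1}\,v_{i_t}\le\frac{\lambda s}{2^s-1}\,v_{i_t}.$$

The last step holds because $j/(2^j-1)$ is non-increasing over the positive integers and $s\le t$. Dividing by $v_{i_t}$ gives (6). □

## 4 APPROXIMATION ALGORITHM

Propositions 3 and 4 allow us to search the compact sets only.

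### 4.1 COMPACT SEARCH

The procedure is given in Algorithm 1. It does not need to know the curvature.

> **Algorithm 1: Compact Search (CS)**
>
> **Input:** classifier $h$, instance $\boldsymbol x$, feature set $I$, integer $k$, parameter $\lambda\ge1$
>
> 1. Compute $v_i=\mu(\varnothing)-\mu(\{i\})$ for each $i\in I$.
> 2. Sort $I$ by non-increasing score.
> 3. Evaluate $\epsilon(S)$ for each $\lambda$-compact set $S\subseteq I$ with $|S|\le k$.
> 4. **Return** a set $S_{\rm CS}$ of least error among them.

Our main result is the following.

**Proposition 5.** Let $S^*$ be an optimal solution to Problem 1. CS makes at most $n+1+kK(\lambda)$ calls and returns at most $k$ features. If $\kappa$ is finite, and in particular if $I$ is abductive, then

$$\epsilon(S_{\rm CS})\le\max\left\{1,\frac\kappa\lambda\right\}\epsilon(S^*).\tag{7}$$

Furthermore, for an arbitrary $I$ with $\epsilon(S^*)>0$, inequality (7) holds with $\kappa$ replaced by the finite quantity $\kappa^*=v(I\setminus S^*)/\mu(S^*)\le\kappa$.

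*Proof.* The scores take $n+1$ calls, which include $\mu(\varnothing)$. By Proposition 3, there are at most $kK(\lambda)$ nonempty candidates. Apply Proposition 4 to $R=S^*$. The resulting prefix has size at most $k$, so CS examines it, and

$$\epsilon(S_{\rm CS})\le2^{|S^*|-d}\max\left\{\mu(S^*),\ \frac{v(I\setminus S^*)}\lambda\right\}.$$

The claims follow from (1), (5), and the definition of $\kappa^*$. □

Table 1 lists several choices of $\lambda$. The choice $\lambda=3$ already improves on all three earlier factors, since for $p>0$,

$$\max\left\{1,\frac{1+p}3\right\}<1+\frac pe<\min\left\{\frac{e^p-1}p,\ 1+p\right\}.$$

There is no conflict with the lower bound of Sviridenko et al. [2017], which concerns a supermodular objective without the factor $2^{|S|}$ of (1).

| Method | Factor | Size | Calls |
|---|---|---|---|
| Greedy descent [Bounia and Koriche, 2023] | $(e^p-1)/p$ | $\le k$ | $\mathcal O(n^2)$ |
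| Greedy ascent [Bounia and Koriche, 2023], as stated | $1+p$ | $\le k\lceil\ln(2e/c)\rceil$ | $\mathcal O(n^2)$ |
| Sviridenko et al. [2017], run for each size | $1+p/e+\mathcal O(\delta\kappa)$ | $\le k$ | polynomial for fixed $\delta>0$ |
| CS, $\lambda=3$ | $\max\{1,(1+p)/3\}$ | $\le k$ | $n+1+12k$ |
| CS, $\lambda=2^{a\sqrt{\log n}}$ | $\max\{1,\kappa2^{-a\sqrt{\log n}}\}$ | $\le k$ | $n+1+k\,n^{a^2/2+o(1)}$ |
| CS, $\lambda=\kappa$ | $1$ | $\le k$ | $2n+2+k\,2^{(1/2+o(1))\log^2\kappa}$ |

Table 1: Guarantees for Problem 1 when $I$ is abductive, with $\kappa=1+p=1/(1-c)$. The last row includes the calls used to compute $\kappa$.

Compact sets also solve the variant in which the error is constrained and the size is minimized.

**Proposition 6.** Suppose that $\kappa$ is finite. For every $\theta\in[0,1]$, each inclusion-minimal $(1-\theta)$-probable subset of $I$ is $\kappa$-compact. All such subsets, including those of minimum size, can be listed with $2n+2+nK(\kappa)$ calls.

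*Proof.* Let $R$ be such a subset. By (5) and Proposition 4, it has a $\kappa$-compact prefix of error at most $\epsilon(R)\le\theta$. By minimality, this prefix is $R$. So it suffices to list the $\kappa$-compact sets of error at most $\theta$ and keep the inclusion-minimal ones. □

### 4.2 APPLICATION TO DECISION TREES AND DNF FORMULAS

For a decision tree $\mathcal T$, each call can be answered in time polynomial in $N=|\mathcal T|+d$, where $|\mathcal T|$ is the number of nodes [Izza et al., 2022]. So CS runs in time $K(\lambda)N^{\mathcal O(1)}$. Taking $\lambda=2+\kappa/\alpha$, an $\alpha$-approximation is found in time

$$2^{(1/2+o(1))\log^2(2+\kappa/\alpha)}\,N^{\mathcal O(1)}.\tag{8}$$

In particular, Problem 1 is fixed-parameter tractable in $\kappa$, and solvable in polynomial time when $\kappa\le2^{\mathcal O(\sqrt{\log N})}$. If $I$ is the set of features on the path followed by $\boldsymbol x$, it need not be abductive and $\kappa$ may be infinite. The guarantee in terms of $\kappa^*$ still applies whenever the optimal error is positive.

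Approximate counts are also sufficient. Suppose that CS uses estimates with $v_i\le\hat v_i\le(1+\delta)v_i$ and $\mu(S)\le\hat\mu(S)\le(1+\delta)\mu(S)$. Inequality (4) holds for $\hat v$, and (5) holds for $\hat v$ with $(1+\delta)\kappa$ in place of $\kappa$. The proofs above use no other property of the scores besides their nonnegativity and ordering, and the final selection loses at most $1+\delta$. So the factor is

$$(1+\delta)\max\{1,(1+\delta)\kappa/\lambda\}.$$

If $h$ is a DNF formula and $h(\boldsymbol x)=0$, then $v_i$ and $\mu(S)$ are model counts of DNF formulas, which admit a fully polynomial randomized approximation scheme [Karp et al., 1989]. For any fixed bound $\kappa\le\kappa_0$, taking $\lambda=2\kappa_0$ and $\delta\le1$ therefore gives such a scheme for Problem 1.

## 5 LOWER BOUNDS

We now show that the trade-off in Proposition 5 is tight. All instances are specified by their pattern counts and realized through Proposition 2, so $I$ is always abductive. When several weights are placed on the same pattern, they add up.

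### 5.1 A BLOCK CONSTRUCTION

Let $b\ge2$. The set $I$ is the disjoint union of nonempty *blocks* $V_1,\dots,V_b$, with $|V_j|\le2^j$, and a possibly empty set $P$ of padding features. Let $E_1,\dots,E_m$ be nonempty subsets of $I\setminus P$, where $m\ge0$. Given integers $\alpha\ge1$ and $D\ge n$, put $U=Db2^b$ and $k=b$, and place the following weights:

- $D2^{b-j}$ on $\{i\}$ for each $i\in V_j$, and $1$ on $\{i\}$ for each $i\in P$;
- $2\alpha U2^{b-j}$ on each block $V_j$;
- $2\alpha U$ on each of $E_1,\dots,E_m$.

A set of size at most $b$ is *good* if it meets every block and each of $E_1,\dots,E_m$. A good set thus consists of exactly one feature per block.

**Proposition 7.** In this construction:

(i) all good sets have the same value of $\mu$, which is at most $U-2D$;

(ii) every other set $S\subseteq I$ with $|S|\le b$ satisfies $2^{|S|}\mu(S)\ge\alpha2^bU$;

(iii) $\kappa\le\alpha\Lambda$, where $\Lambda=3(m+1)b2^b$.

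In particular, if a good set exists, then every $\alpha$-approximation is good.

*Proof.* For a good set, only weights of the first kind contribute to (2). Their sum is

$$\sum_{j=1}^b(|V_j|-1)D2^{b-j}+|P|\le U-D(2^b-1)+D\le U-2D.$$

Now let $S$ be a set of size $b-t$ that is not good. If $t=0$, it misses a block or one of $E_1,\dots,E_m$, so $\mu(S)\ge2\alpha U$. If $t\ge1$, it misses at least $t$ blocks, so $\mu(S)\ge2\alpha U(2^t-1)\ge\alpha U2^t$. This proves (ii).

For $i\in P$, we have $v_i=w(\{i\})$. For $i\in V_j$, we have $w(\{i\})\ge D2^{b-j}$ and $v_i\le D2^{b-j}+2\alpha U(2^{b-j}+m)$. Hence $v_i/w(\{i\})\le1+2\alpha(m+1)b2^b\le\alpha\Lambda$.

The last assertion follows from (i), (ii) and (1). □

### 5.2 ORACLE ALGORITHMS

The two bounds in this subsection are unconditional. The first shows that CS has the optimal exponent for exact optimization, including its leading constant.

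**Proposition 8.** Consider a randomized oracle algorithm that returns an optimal solution with probability at least $2/3$ whenever $I$ is abductive, $\kappa\le\kappa_0$ and $n\le\kappa_0$. In the worst case, it makes at least $2^{(1/2-o(1))\log^2\kappa_0}$ calls, as $\kappa_0\to\infty$.

*Proof.* Let $b$ be the largest integer with $4b2^b\le\kappa_0$, so that $b=(1-o(1))\log\kappa_0$. Use the block construction with $|V_j|=2^j$, $P=\varnothing$, $m=0$, $\alpha=1$ and $D=2^n$. Denote its mistake function by $\mu_0$. Here $n<2^{b+1}\le\kappa_0$, and there are $Z=2^{b(b+1)/2}$ good sets.

For each good set $R$, define an instance by adding to every nonempty pattern $A$ the weight

$$1-\mathbf 1[A\supseteq I\setminus R]\,(-1)^{|A\cap R|}\in\{0,1,2\}.$$

The sum of $(-1)^{|A\cap R|}$ over $I\setminus R\subseteq A\subseteq I\setminus S$ is $1$ if $S=R$, and $0$ otherwise. Since $I\setminus R$ is nonempty, the new mistake function is

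$$\mu_R(S)=\mu_0(S)+2^{n-|S|}-1-\mathbf 1[S=R].\tag{9}$$

By Proposition 7, good sets satisfy $2^b\mu_R(S)<2^bU$, and all other feasible sets satisfy $2^{|S|}\mu_R(S)\ge2^bU$. So $R$ is the unique optimum. Each score has grown by at most $2^n=D$, and each singleton already had weight at least $D$. Hence $\kappa\le3b2^b+1\le\kappa_0$. We realize all these instances in a common dimension $d$.

Suppose that the algorithm makes at most $Q$ calls. Fix its random bits, and run it for at most $Q$ calls with answers given by (9) without the last term. If $R$ is neither queried nor returned in this run, then the algorithm fails on $\mu_R$. For a uniformly random $R$, the success probability is thus at most $(Q+1)/Z$. It follows that $Q\ge2Z/3-1$. □

For approximation, the hidden set must be much better than the returned one. The difficulty is that exact answers on large sets could reveal it. We prevent this by adapting the perturbation to the queries.

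**Proposition 9.** Let $b\ge8$, $n\ge2^b$ and $1\le\alpha\le2^{b^2}$ be integers. Consider a deterministic oracle algorithm that returns an $\alpha$-approximation whenever $I$ is abductive, $|I|=n$, $k=b$ and $\kappa\le9\alpha4^b$. In the worst case, it makes at least $\big(2^b/(3b^2)\big)^b-2$ calls.

*Proof.* Put $r=2^b$, $t=3b^2\le r$, $u=n2^r$ and $W=8\alpha nr^2$, and fix $V\subseteq I$ of size $r$. The base instance has weight $u$ on each singleton of $V$, weight $1$ on each singleton of $I\setminus V$, and an additional weight $W$ on each nonempty subset of $V$. If the additional weights are replaced by arbitrary integers in $[0,2W]$, then

$$\kappa\le1+W2^r/u\le9\alpha4^b.$$

We realize all such instances in a common dimension.

Run the algorithm on the base instance. Let $\mathcal Q$ consist of the queried sets, the output $S_0$, and $I$. Assume for contradiction that $|\mathcal Q|<(r/t)^b$, so in particular $|\mathcal Q|\le2^{b^2}$. A set $S$ with $|S\cap V|\le t$ contains at most a fraction $\binom tb/\binom rb\le(t/r)^b$ of the $b$-subsets of $V$. So there is a $b$-subset $R\subseteq V$ such that

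$$S\in\mathcal Q\ \text{ and }\ R\subseteq S\quad\Longrightarrow\quad|S\cap V|>t.\tag{10}$$

For $B\subseteq V\setminus R$, let $\phi(B)=1$ if $B$ meets every $S\in\mathcal Q$ that contains $R$, and $\phi(B)=0$ otherwise. Since $I\in\mathcal Q$, we have $\phi(\varnothing)=0$. Change the weight of each $A\subseteq V$ by

$$\Delta(A)=-W(-1)^{|A\cap R|}\,\phi(A\setminus R).$$

Then $\Delta(\varnothing)=0$, and the additional weights stay in $[0,2W]$. For $S\in\mathcal Q$, the value $\mu(S)$ changes by

$$\sum_{A\subseteq V\setminus S}\Delta(A)=-W\Bigg(\sum_{A'\subseteq R\setminus S}(-1)^{|A'|}\Bigg)\Bigg(\sum_{B\subseteq V\setminus(R\cup S)}\phi(B)\Bigg).$$

The first sum vanishes if $R\not\subseteq S$, and the second vanishes if $R\subseteq S$. So the algorithm receives the same answers on the modified instance and returns $S_0$, whose value is also unchanged. With $j=|S_0\cap V|\le b$,

$$2^{|S_0|}\mu(S_0)\ge2^jW(2^{r-j}-1)\ge W2^{r-1}.$$

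In the modified instance, a nonempty $B\subseteq V\setminus R$ keeps its additional weight if $\phi(B)=0$, and loses it otherwise. By (10), at most $|\mathcal Q|2^{r-t}\le2^{r-2b^2}$ sets $B$ have $\phi(B)=0$. The other weights sum to at most $ur+n\le2ur$. Therefore

$$\alpha2^b\mu(R)\le\alpha2^b\big(W2^{r-2b^2}+2ur\big)\le W2^{r-b^2+b}+W2^{r-2}<W2^{r-1}.$$

Thus $\epsilon(S_0)>\alpha\,\epsilon(R)$, a contradiction. □

To interpret this bound, fix $C>0$, and take $b=\lceil\sqrt{(C+1)\log n}\rceil$ and $\alpha=n$. For large $n$, Proposition 9 requires $n^{C+1-o(1)}$ calls, while $9\cdot4^b\le2^{3\sqrt{(C+1)\log n}}$. So no deterministic algorithm with $n^C$ calls achieves the factor

$$\max\left\{n,\ \kappa\,2^{-3\sqrt{(C+1)\log n}}\right\}.$$

The saving of $2^{\Theta(\sqrt{\log n})}$ obtained by CS is therefore optimal.

### 5.3 DECISION TREES

An algorithm that inspects the tree might hope to do better than an oracle algorithm. We rule this out under standard assumptions [Impagliazzo and Paturi, 2001]. The Exponential Time Hypothesis (ETH) states that, for some $\gamma>0$, 3-SAT on $\nu$ variables cannot be solved in time $\mathcal O(2^{\gamma\nu})$. Its strong form (SETH) states that, for every $\gamma<1$, there is a clause width for which satisfiability cannot be solved in time $\mathcal O(2^{\gamma\nu})$.

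**Proposition 10.** The following hold for Problem 1 on decision trees, with $I$ abductive.

(a) For every $\delta\in(0,1)$, finding a $\kappa^{1-\delta}$-approximation is NP-hard.

(b) Under ETH, if $a(n)\to\infty$, then no polynomial-time algorithm achieves the factor $\max\{2^n,\kappa\,2^{-a(n)\sqrt{\log n}}\}$.

(c) Let $\delta\in(0,\frac12)$, and let $\alpha=\alpha(n)\in[1,2^n]$ be an integer computable in time polynomial in $n$. Suppose that an $\alpha$-approximation can be found in time $2^{(1/2-\delta)\log^2(2+\kappa/\alpha)}N^{\mathcal O(1)}$. Then satisfiability of CNF formulas with $\nu$ variables and polynomially many clauses of any width can be decided in time $2^{(1-2\delta+o(1))\nu}$. In particular, SETH fails.

*Proof.* Let $F$ be a CNF formula with $\nu\ge2$ variables and $m$ nonempty clauses. We use the grouping of variables of Pătraşcu and Williams [2010], with groups of unequal sizes. Partition the variables into nonempty groups $X_1,\dots,X_b$ with $|X_j|\le j$. The block $V_j$ has one feature for each assignment to $X_j$. The set $E_l$ consists of the partial assignments that make some literal of the $l$th clause true. Good sets then correspond exactly to the models of $F$.

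Take $D=n$. By Proposition 2, the tree is built in time polynomial in $n$, $m$ and $\log\alpha$. By Proposition 7, we have $\kappa\le\alpha\Lambda$, and $F$ is decided by testing whether an $\alpha$-approximation is good. It remains to choose the parameters.

For (a), use $b=\nu$ groups of one variable, $P=\varnothing$, and $\alpha=\Lambda^{\lceil1/\delta\rceil}$. The reduction takes polynomial time. Since $\Lambda\le\alpha^\delta$, we get $\kappa^{1-\delta}\le\alpha^{(1+\delta)(1-\delta)}\le\alpha$.

For (b) and (c), let $b$ be the least integer with $b(b+1)/2\ge\nu$, and add unused variables so that $|X_j|=j$. For $m$ polynomial in $\nu$,

$$b=(1+o(1))\sqrt{2\nu}\qquad\text{and}\qquad\log(2+\Lambda)=(1+o(1))\sqrt{2\nu}.$$

For (b), let $F$ be a 3-CNF formula, and fix any rational $\gamma>0$. For large $\nu$, choose $P$ so that $n=2^{\lceil\gamma\nu\rceil}$, and set $\alpha=2^n$. Since $a(n)\to\infty$, eventually $\log\Lambda\le a(n)\sqrt{\log n}$. The factor in (b) is then at most $\alpha$. So $F$ is decided in time $n^{\mathcal O(1)}=2^{\mathcal O(\gamma\nu)}$, with a constant in the exponent that does not depend on $\gamma$. As $\gamma$ is arbitrary, ETH fails.

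For (c), take $P=\varnothing$. Then $n<2^{b+1}$ and $\log\alpha\le n$, so $N$ and the construction time are $2^{\mathcal O(\sqrt\nu)}$. The total time is at most

$$2^{(1/2-\delta)\log^2(2+\Lambda)+\mathcal O(\sqrt\nu)}=2^{(1-2\delta+o(1))\nu}.\qquad\square$$

Under SETH, the constant $1/2$ in (8) is thus optimal, from exact optimization up to exponentially large factors.

## 6 DISCUSSION

**Related Work.** Probabilistic explanations were analyzed by Wäldchen et al. [2021] for Boolean circuits. For decision trees, Arenas et al. [2022] proved the hardness of computing minimum-size and inclusion-minimal explanations. Kozachinskiy [2023] showed that the minimum size is strongly inapproximable unless SAT has quasi-polynomial algorithms. These hardness results do not involve curvature. Positive results include heuristics for decision trees [Izza et al., 2022], guarantees for random instances [Blanc et al., 2021], and a relaxation for linear models [Subercaseaux et al., 2025]. For *global* explanations, whose objective is averaged over instances, Bassan et al. [2026] gave curvature-dependent greedy bounds, and Koriche and Bounia [2026] gave a fixed-parameter algorithm with an additive guarantee.

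The closest work is that of Bounia and Koriche [2023]. Problem 1, the supermodularity of $\mu$, and the use of its curvature are due to them, and their algorithms build on Il'ev [2001] and Liberty and Sviridenko [2017]. To our knowledge, the best factor previously obtainable for this problem came from combining their selection over sizes with the algorithm of Sviridenko et al. [2017, Theorem 6.2 of the arXiv version].

Several of our tools have precedents. Minimizing a linear surrogate is a known way to obtain the factor $1/(1-c)$ [Iyer et al., 2013, Sviridenko et al., 2017], and CS reduces to this method for $\lambda=1$. The quantity $\kappa^*$ is in the spirit of the solution-dependent curvatures of Vondrák [2010] and Iyer et al. [2013]. Exhaustive search among top-ranked elements appears in parameterized approximation schemes for covering problems [Marx, 2008, Skowron and Faliszewski, 2017]. Equation (2) is the usual representation of coverage functions by nonnegative coefficients, which Chakrabarty and Huang [2015] used for query lower bounds. Cancellation by parity is familiar from the study of inclusion-exclusion [Linial and Nisan, 1990], and selector variables in trees also occur in [Kozachinskiy, 2023]. The new ingredients are the truncation argument of Proposition 4 and the weighted instances that show it to be tight.

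**Perspectives.** The normalization in (1) destroys supermodularity, but it also confines minimal explanations to a family whose size, for each cardinality, depends only on the curvature. Our results are theoretical, and they share a limitation with all bounds expressed through $c$. If $I$ is abductive, then (4) and $w(\{i\})\le2^{d-n}$ give $\epsilon(\varnothing)\le\kappa n2^{-n}$. So $\kappa$ is exponential in $n$ for balanced classifiers, and useful worst-case guarantees for them will need other parameters.

Three questions remain. (i) How large are $\kappa^*$, and the least $\lambda$ for which CS is exact, on learned models? (ii) Does Proposition 9 extend to randomized algorithms? (iii) For a fixed $\alpha>1$, Propositions 5 and 9 place the coefficient of $\log^2\kappa$ in the exponent of the deterministic query complexity between $1/4$ and $1/2$. What is its value when computation is free?
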